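\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Pot}{\mathcal{G}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf A Short Proof of Well-Posedness for the Gain\\ of the Multivariable Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain of the feedback particle filter is the gradient of the solution to a weighted Poisson equation. Yang, Laugesen, Mehta and Meyn proved that this solution exists, is unique, and has square-integrable second derivatives, with explicit bounds. This note gives a simpler proof, with the same hypotheses and constants.

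(i) The second-order bound follows from one substitution in the weak form of the equation. The test function is a difference quotient, weighted by the minimum of the density along the step. The argument needs no elliptic regularity theorem, Bochner identity, cutoff at infinity, or smooth approximation of the solution.

(ii) The admissibility bounds for the control and the consistency of the filter are then deduced in a few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The feedback particle filter~\cite{YMM} was extended to vector-valued states and observations by Yang, Laugesen, Mehta and Meyn~\cite{YLMM}. That extension rests on a well-posedness theorem for the gain~\cite[Theorem~2]{YLMM}, and the purpose of this note is to simplify its proof. The filtering model is
\begin{align*}
\ud X_t &= a(X_t)\ud t+\ud B_t,\\
\ud Z_t &= h(X_t)\ud t+\ud W_t,
\end{align*}
with state in $\R^d$, observation in $\R^m$, coefficients $a,h$ of class $C^1$, and independent standard Wiener processes $B,W$. One seeks the density $p^*(\cdot,t)$ of $X_t$ conditioned on the observations up to time $t$.

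Each particle runs a copy of the state equation, steered by the observations:
\[
\ud X^i_t=a(X^i_t)\ud t+\ud B^i_t+u(X^i_t,t)\ud t+\K(X^i_t,t)\ud Z_t .
\]
Let $p(\cdot,t)$ be the conditional density of a particle, and put $\hat h=\int hp\ud x$. The $j$th column of the gain is $\K_j=\nabla\phi_j$, where $\phi_j$ solves the boundary value problem (BVP)
\begin{equation}
\nabla\cdot(p\nabla\phi_j)=-(h_j-\hat h_j)p,\qquad \int\phi_j\,p\ud x=0.
\label{eq:bvp}
\end{equation}
The remaining part of the control is
\begin{equation}
u=\frac12\sum_{j=1}^m\Big[(D^2\phi_j)\nabla\phi_j-(h_j+\hat h_j)\nabla\phi_j\Big].
\label{eq:u}
\end{equation}

A weak solution of~\eqref{eq:bvp} comes at once from the Riesz theorem. The work lies in controlling the Hessian that appears in~\eqref{eq:u}, and earlier proofs do this in one of two ways. In~\cite{YLMM}, and again in~\cite[Theorem~2.2]{LMMR}, interior regularity theory is quoted to obtain three local derivatives. The equation is then differentiated and tested against a cutoff, which is finally removed.

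The other way is to prove the integrated Bochner identity for smooth functions and then show that it applies to the weak solution. This last step is done through essential self-adjointness in~\cite[Lemma~6]{YWZ}, and through an auxiliary equation for each derivative in~\cite[Lemma~2.4]{CLW}. It can also be done by cutoff and mollification, in the manner of~\cite{Hor}; see~\cite[Lemma~2.2]{XZ} for a recent approximation result of this kind. Both ways thus consist of a calculation with higher derivatives and a separate argument to justify it.

This note offers the following.

\smallskip
\noindent$\bullet$ \textbf{Well-posedness.}
The existence of the second derivatives and the bound on them come from a single calculation, in which only first derivatives of $\phi_j$ occur. The method is that of Nirenberg's difference quotients~\cite{Nir},~\cite[Sec.~6.3]{Evans}. The added ingredient is the weight
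\begin{equation}
q(x)=\min_{0\le r\le s}p(x+re_k),
\label{eq:q}
\end{equation}
where $se_k$ is the step. It lets the method run on all of $\R^d$ at once, with no loss in the constant. The weight was suggested by the expression $\min\{p(x),p(y)\}$ in the Metropolis rule~\cite{Met}. I know of no earlier use of it for this estimate.

\smallskip
\noindent$\bullet$ \textbf{Admissibility and consistency.}
For completeness, the moment bounds on the control and the consistency theorem~\cite[Theorem~1]{YLMM} are derived as well. The latter uses the weak formulation, as in~\cite{ZTM}. No novelty is claimed for these deductions.

\smallskip
Sec.~\ref{sec:fpf} lists the assumptions and states the consistency theorem. Sec.~\ref{sec:wp} states the main theorem and illustrates the weight~\eqref{eq:q}. Both theorems are proved in the Appendix.

\section{Feedback Particle Filter}
\label{sec:fpf}

At a fixed time $t$, write $\E[g]=\int g(x)p(x,t)\ud x$ and $\|g\|^2=\E[|g|^2]$. Here $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

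\subsection{Evolution Equations}

Both evolution equations are read against test functions $\psi\in C_c^\infty(\R^d)$. With $\Gen\psi=a\cdot\nabla\psi+\frac12\Delta\psi$, the forward equation for $p$ is
\begin{equation}
\begin{aligned}
\ud\E[\psi]={}&\E\Big[\Gen\psi+u\cdot\nabla\psi
 +\frac12\sum_j\K_j\cdot(D^2\psi)\K_j\Big]\ud t\\
&+\sum_j\E[\K_j\cdot\nabla\psi]\ud Z^j_t .
\end{aligned}
\label{eq:fwd}
\end{equation}
A density $p$ satisfies the Kushner--Stratonovich (K-S) equation if
\begin{equation}
\begin{aligned}
\ud\E[\psi]={}&\E[\Gen\psi]\ud t\\
&+\sum_j\E[(h_j-\hat h_j)\psi]\,(\ud Z^j_t-\hat h_j\ud t).
\end{aligned}
\label{eq:ks}
\end{equation}
As in~\cite[Theorem~1]{YLMM}, $p$ is taken to be a solution of~\eqref{eq:fwd}, and $p^*$ to be \emph{the} solution of the K-S equation with the given prior. Uniqueness for the K-S equation is therefore presupposed, there and here; see~\cite[Ch.~4]{BC} for sufficient conditions. It plays no part in Sec.~\ref{sec:wp}.

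\subsection{Assumptions and Consistency}

The hypotheses are those of~\cite{YLMM}, imposed at each time.

\smallskip
\noindent\textbf{\textit{Assumption A1.}} $p=e^{-\Pot}$ with $\Pot\in C^2(\R^d)$, and $|\nabla\Pot|^2-2\Delta\Pot\to\infty$ as $|x|\to\infty$.

\noindent\textbf{\textit{Assumption A2.}} $\|h\|<\infty$.

\noindent\textbf{\textit{Assumption A3.}} $M:=\|D^2\log p\|_{L^\infty}<\infty$.

\noindent\textbf{\textit{Assumption A4.}} $\|\nabla h\|<\infty$.

\smallskip
In A3 the Hessian is measured in the operator norm. The results then also hold for any larger norm, such as the Frobenius norm.

\begin{theorem}
\label{thm:cons}
Let A1--A4 hold, and let $p$ solve~\eqref{eq:fwd} with the control given by~\eqref{eq:bvp}--\eqref{eq:u}. Then $p$ solves~\eqref{eq:ks}. Hence $p(\cdot,0)=p^*(\cdot,0)$ implies $p(\cdot,t)=p^*(\cdot,t)$ for every $t\ge0$.
\end{theorem}

The proof, in Appendix~\ref{app:cons}, relies on Theorem~\ref{thm:main} below.

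\section{Existence, Uniqueness and Regularity}
\label{sec:wp}

Time is fixed throughout this section.

\subsection{Weak Formulation}

For a positive continuous weight $\rho$, let $H^n(\rho)$ be the Hilbert space of functions on $\R^d$ whose weak derivatives of orders $0,\dots,n$ lie in $L^2(\rho)$. Let $H^1_0(p)$ consist of those $\psi\in H^1(p)$ with $\E[\psi]=0$. A weak solution of~\eqref{eq:bvp} is a function $\phi_j\in H^1_0(p)$ such that
\begin{equation}
\E[\nabla\phi_j\cdot\nabla\psi]=\E[(h_j-\hat h_j)\psi]
\quad\forall\,\psi\in H^1(p).
\label{eq:weak}
\end{equation}

It is classical~\cite{Joh} that A1 gives a spectral gap: for some $\lambda>0$,
\begin{equation}
\lambda\|\psi\|^2\le\|\nabla\psi\|^2\quad\forall\,\psi\in H^1_0(p).
\label{eq:gap}
\end{equation}
This fact is quoted in~\cite{YLMM}, and a proof is recalled in Appendix~\ref{app:gap}. Below, $\lambda$ is any constant for which~\eqref{eq:gap} holds.

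\subsection{Main Results}

The next statement is~\cite[Theorem~2]{YLMM}. The new proof is in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
If A1 and A2 hold, then~\eqref{eq:bvp} has exactly one weak solution $\phi_j\in H^1_0(p)$, and
\begin{equation}
\|\nabla\phi_j\|^2\le\lambda^{-1}\|h_j-\hat h_j\|^2 .
\label{eq:b1}
\end{equation}
If A3 and A4 hold as well, then $\phi_j\in H^2(p)$ and
\begin{equation}
\E\big[|(D^2\phi_j)\nabla\phi_j|\big]\le C(\lambda;p)\,\|\nabla h_j\|^2,
\label{eq:b2}
\end{equation}
where $C(\lambda;p)=\lambda^{-3/2}(1+M/\lambda)^{1/2}$.
\end{theorem}

The moment bounds needed for admissibility follow directly.

\begin{corollary}
Under A1--A4,
\begin{align*}
\E[|\K|^2]&\le\lambda^{-1}\|h\|^2,\\
\E[|u|]&\le\lambda^{-1/2}\|h\|^2+\tfrac12C(\lambda;p)\|\nabla h\|^2 .
\end{align*}
\end{corollary}

\noindent\emph{Proof:}
We have $\|h_j-\hat h_j\|\le\|h_j\|$ and $\|h_j+\hat h_j\|\le2\|h_j\|$. Summing~\eqref{eq:b1} over $j$ gives the first bound. For the second, apply~\eqref{eq:b2} to the first term in~\eqref{eq:u}, and Cauchy--Schwarz with~\eqref{eq:b1} to the other. \done

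\subsection{Gaussian Case}

The standard Gaussian density on $\R$ shows why the weight~\eqref{eq:q} is useful. The function $g(x)=e^{x^2/4}/(1+x^2)$ belongs to $H^1(p)$, but no translate $g(\cdot+s)$ with $s>0$ belongs to $L^2(p)$. So a difference quotient of an $H^1(p)$ function need not be a valid test function in~\eqref{eq:weak}. In this example
\[
q(x)/p(x)=\min\{1,\,e^{-sx-s^2/2}\}.
\]
This factor decays on the side where translation causes trouble, and its logarithm has slope at most $s$ in absolute value. It restores integrability at a cost that vanishes with the step. Assumption A3 guarantees the same behavior in general.

\appendix

\subsection{Proof of Theorem~\ref{thm:cons}}
\label{app:cons}

Fix $\psi\in C_c^\infty(\R^d)$ and put $g_j=\K_j\cdot\nabla\psi$. By Theorem~\ref{thm:main}, $g_j\in H^1(p)$. The product rule and~\eqref{eq:u} give
\begin{multline*}
u\cdot\nabla\psi+\frac12\sum_j\K_j\cdot(D^2\psi)\K_j\\
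=\frac12\sum_j\big[\K_j\cdot\nabla g_j-(h_j+\hat h_j)g_j\big].
\end{multline*}
By~\eqref{eq:weak} with test function $g_j$, the right side has mean $-\sum_j\hat h_j\E[g_j]$. Thus~\eqref{eq:fwd} becomes
\[
\ud\E[\psi]=\E[\Gen\psi]\ud t+\sum_j\E[g_j]\,(\ud Z^j_t-\hat h_j\ud t).
\]
By~\eqref{eq:weak} with test function $\psi$, we have $\E[g_j]=\E[(h_j-\hat h_j)\psi]$. This yields~\eqref{eq:ks}. \done

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Drop the index $j$, and write $f=h-\hat h$. Steps (i) and (iii) are routine and agree in substance with~\cite{YLMM}. Step (ii) is the new argument.

\smallskip
\noindent(i) \emph{Existence and uniqueness.}
By~\eqref{eq:gap}, $H^1_0(p)$ is a Hilbert space under $\E[\nabla\phi\cdot\nabla\psi]$, and on it the functional $\psi\mapsto\E[f\psi]$ has norm at most $\lambda^{-1/2}\|f\|$. The Riesz theorem gives a unique representative $\phi$, which obeys~\eqref{eq:b1}. Since $\E[f]=0$, equation~\eqref{eq:weak} holds for constant $\psi$ too, and so for all $\psi\in H^1(p)$.

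\smallskip
\noindent(ii) \emph{Second derivatives.}

\begin{lemma}
\label{lem:hess}
Under A1--A4, $\phi\in H^2(p)$ and
\[
\|D^2\phi\|^2\le\|\nabla\phi\|\,\big(\|\nabla h\|+M\|\nabla\phi\|\big).
\]
\end{lemma}

\noindent\emph{Proof:}
Fix a coordinate $k$ and a step $s>0$. Write
\[
g_r=g(\cdot+re_k),\qquad \delta g=\frac{g_s-g}{s},\qquad q=\min_{0\le r\le s}p_r,
\]
and let $\|\cdot\|_q$ be the norm of $L^2(q)$.

\emph{The weight.}
For $g\in H^1(p)$, the quotient $\delta g$ is the average of $(\partial_kg)_r$ over $r\in[0,s]$. Since $q\le p_r$, Jensen's inequality gives
\begin{equation}
\|\delta g\|_q\le\|\partial_kg\| .
\label{eq:jensen}
\end{equation}
By A3, the functions $\log(q/p)=\min_r(\Pot-\Pot_r)$ and $\log(q/p_s)=\min_r(\Pot_s-\Pot_r)$ are minima of $Ms$-Lipschitz functions, and so are $Ms$-Lipschitz. Their respective gradients $b$ and $c$ satisfy, almost everywhere,
\begin{equation}
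|b|,\,|c|\le Ms,\qquad c-b=s\,\delta\nabla\Pot .
\label{eq:bc}
\end{equation}

\emph{The substitution.}
Let $w=\delta\phi$. Because $q\le p$ and $q\le p_s$, both $\phi$ and $\phi_s$ lie in $H^1(q)$, and hence so does $w$. We have $\nabla(wq/p)=(\nabla w+wb)\,q/p$ and $(q/p)^2p\le q$, so $wq/p\in H^1(p)$. In the same way $wq/p_s\in H^1(p_s)$. Insert the first function in~\eqref{eq:weak}, and the second in the translate of~\eqref{eq:weak} by $se_k$:
\begin{align*}
\int\nabla\phi\cdot(\nabla w+wb)\,q\ud x&=\int fw\,q\ud x,\\
\int\nabla\phi_s\cdot(\nabla w+wc)\,q\ud x&=\int f_sw\,q\ud x .
\end{align*}
By~\eqref{eq:bc}, $\nabla\phi_s\cdot c-\nabla\phi\cdot b=s\,(\nabla w\cdot c+\nabla\phi\cdot\delta\nabla\Pot)$. Subtracting the two equations and dividing by $s$ therefore gives
\begin{equation}
\|\nabla w\|_q^2=\int w\,\big(\delta h-\nabla\phi\cdot\delta\nabla\Pot-\nabla w\cdot c\big)\,q\ud x .
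\label{eq:id}
\end{equation}
By Cauchy--Schwarz,~\eqref{eq:jensen} and~\eqref{eq:bc}, the finite number $A_s=\|\nabla w\|_q$ satisfies
\[
A_s^2\le\|\partial_k\phi\|\,\big(\|\partial_kh\|+\|\nabla\phi\cdot\delta\nabla\Pot\|+MsA_s\big).
\]

\emph{The limit $s\to0$.}
Since $|\delta\nabla\Pot|\le M$, the last inequality shows that $A_s$ stays bounded. So $\sqrt q\,\delta\nabla\phi$ has a weak limit point in $L^2(\R^d)$. That point is $\sqrt p\,\partial_k\nabla\phi$, because $q\to p>0$ locally uniformly and $\delta\nabla\phi\to\partial_k\nabla\phi$ as distributions. Weak lower semicontinuity on the left and dominated convergence on the right now give
\[
\|\partial_k\nabla\phi\|^2\le\|\partial_k\phi\|\,\big(\|\partial_kh\|+\|\nabla\phi\cdot\partial_k\nabla\Pot\|\big).
\]
Sum over $k$, using Cauchy--Schwarz and $|(D^2\Pot)\nabla\phi|\le M|\nabla\phi|$. \done

\smallskip
\noindent(iii) \emph{The constant.}
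By~\eqref{eq:b1} and~\eqref{eq:gap}, $\|\nabla\phi\|\le\lambda^{-1}\|\nabla h\|$. Lemma~\ref{lem:hess} then gives $\|D^2\phi\|^2\le\lambda^{-1}(1+M/\lambda)\|\nabla h\|^2$. Hence
\[
\E\big[|(D^2\phi)\nabla\phi|\big]\le\|D^2\phi\|\,\|\nabla\phi\|\le C(\lambda;p)\|\nabla h\|^2,
\]
which is~\eqref{eq:b2}. \done

\begin{remark}
Identity~\eqref{eq:id} also recovers the sharper bound known from the Bochner method. For $g\in H^1(p)$, the weak convergence of $\sqrt q\,\delta g$ to $\sqrt p\,\partial_kg$ is strong, by~\eqref{eq:jensen}. So $\int w\,\delta h\,q\ud x\to\E[\partial_k\phi\,\partial_kh]$, and by~\eqref{eq:weak} these limits sum to $\|f\|^2$. Treating the other terms as before,
\[
\|D^2\phi\|^2\le\|f\|^2+M\|\nabla\phi\|^2\le(1+M/\lambda)\|f\|^2 .
\]
By linearity and density this extends to every $h\in L^2(p)$, so $\phi\in H^2(p)$ even without A4. The Bochner method retains one advantage in generality: it needs only a lower bound on $D^2\Pot$, whereas~\eqref{eq:bc} uses the two-sided bound assumed in the theorem.
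\end{remark}

\subsection{Proof of the Spectral Gap~\eqref{eq:gap}}
\label{app:gap}

This is the standard Lyapunov argument; cf.~\cite{BBCG}. Put $V=|\nabla\Pot|^2-2\Delta\Pot$. For compactly supported $g\in H^1(p)$, integration by parts gives
\[
0\le\|2\nabla g-g\nabla\Pot\|^2=4\|\nabla g\|^2-\E[Vg^2].
\]
Such functions are dense in $H^1(p)$, by multiplication with cutoffs, and $V$ is bounded below. Fatou's lemma therefore extends $\E[Vg^2]\le4\|\nabla g\|^2$ to all of $H^1(p)$.

By A1 there are a ball $U$ and a constant $\beta>0$ with $1\le V+\beta1_U$. Given $\psi\in H^1_0(p)$, let $g$ be $\psi$ minus its Lebesgue average over $U$. Then
\[
\|\psi\|^2\le\|g\|^2\le4\|\nabla\psi\|^2+\beta\,\E[1_Ug^2].
\]
Both $p$ and $1/p$ are bounded on $U$. The ordinary Poincar\'e inequality on a ball thus bounds the last term by a constant times $\|\nabla\psi\|^2$. \done

\end{document}
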